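# The memory cost of connection state overhead in a dynamic linear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ajanki and Knowles computed the least overhead rate that keeps a node informed of its open path in a linear network of independent, identical two-state Markov links. They showed that this rate is approached exponentially fast in the number of messages remembered.

We determine the least memory needed to approach it, with the sharp leading constant. Cost is ideal code length, and the last message and the time are free. Let $U$ be the probability that a link is open. For fixed links that are not independent in time, the best excess rate with $S$ memory states is $U^{(1/2+o(1))(\log S/\log\log S)^2}$. Exponential convergence in the number of stored bits can therefore be beaten. For fixed $U$ and arbitrarily slow links it cannot even be reached: the worst-case excess per relaxation time is $\exp(-(2+o(1))\sqrt{\log S\log\log S})$.

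We also find the whole transition between these two laws. Part of it is governed by the Hardy–Ramanujan exponent for integer partitions.

## I. Introduction

A node in a changing network can shorten its connectivity updates by remembering earlier ones. The entropy rate is the cost when it remembers everything. Since real nodes cannot do this, we ask how much memory is needed to come close.

We study the linear network of Ajanki and Knowles [1], who attribute the model to Dey. In each step a closed link opens with probability $u$ and an open link closes with probability $d$. The message is the length of the open path leaving a node. It is shown in [1] that conditioning on the last $j-1$ messages gives an excess over the entropy rate of at most $C|1-u-d|^j$, a bound that deteriorates for slow links. We determine how far this can be improved by any use of finite memory, with cost measured by conditional entropy as in [1].

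Put $\varepsilon=u+d$, fix $U=u/\varepsilon$, and keep $u$, $d$ and $u+d$ bounded away from $1$. Let $B(n)$ be the logarithm of the number of states needed for an excess of at most $\varepsilon e^{-n}$, when the last message and the time are free. Theorem 3.1 gives $B(n)$ up to a factor $1+o(1)$ as $n\to\infty$, however $\varepsilon$ depends on $n$. It includes the following cases.

| Relaxation time $1/\varepsilon$ | Memory $B(n)$ |
|---|---|
| $1/\varepsilon\ll\log^2 n$ | $\sqrt{n/(2\log(1/U))}\,\log n$ |
| $\log^2n\ll1/\varepsilon\ll n/\log^2n$ | $\pi\sqrt{2n/(3d)}$ |
| $n/\log^2n\ll1/\varepsilon\le e^{o(n)}$ | $\dfrac{n}{\log n}\log\dfrac{\log^2n}{\varepsilon n}$ |
| $1/\varepsilon\ge e^{n/4}$ | $n^2/(8\log n)$ |

Information-theoretic bounds on protocol overhead go back to Gallager [2]; see [3] for link state routing. The closest work on memory that we know is by Marzen and Crutchfield [4]. They quantise Blackwell's filter [5] for finite hidden Markov chains and obtain upper bounds on the number of states that are polynomial in the inverse prediction loss. They note that particular processes can need fewer states, but give no matching lower bounds. Here the hidden state is infinite dimensional, and none of the laws above is polynomial.

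Several of our tools are borrowed. Time reversal and regeneration appear in [1]. The list of records is the standard device for sliding-window maxima, and our rounding of old time stamps is in the spirit of [6]. The counting adapts the generating function of [7] and the independent multiplicities of [8]. Partitions also arise in a different problem, the universal coding of renewal processes [9].

Section II defines the model. Section III states the theorem, proves the lower bounds and constructs coders that attain them. Two estimates are left to the appendices.

## II. The model

### A. Links and messages

Logarithms are natural, and $\bar y=1-y$. Number the links to the right of a fixed node by $x=1,2,\dots$. As in [1], propagation delays are absorbed into the time index. The link states $(Z_t(x))_{t\in\mathbb Z}$ are then independent stationary Markov chains, with $1$ meaning open. Set
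$$\varepsilon=u+d,\quad \lambda=1-\varepsilon,\quad U=u/\varepsilon,\quad D=d/\varepsilon,\quad a=\log(1/U).$$
The chains are reversible. An open link is closed $g$ steps later with probability $d_g=D(1-\lambda^g)$. We write $\kappa_g=-\log\bar d_g$.

The message is
$$M_t=\max\{m\ge0: Z_t(1)=\dots=Z_t(m)=1\}.$$
Let $\mathcal F_t=\sigma(M_s:s<t)$, and let $P_t$ be the law of $M_t$ given $\mathcal F_t$. The entropy rate is $\mathscr H(M)=\mathrm H(M_t\mid\mathcal F_t)$.

### B. Nodes with finite memory

An *$S$-state coder* has a fixed initial state $W_1$ and updates
$$W_{t+1}=F_t(W_t,M_{t-1},M_t)\in\{1,\dots,S\}.$$
Its excess at time $t$ is
$$R_t=\mathrm H(M_t\mid M_{t-1},W_t)-\mathscr H(M)=\min_Q\mathrm E\,\mathrm{KL}\bigl(P_t\,\|\,Q_{M_{t-1},W_t}\bigr),\tag{1}$$
where the minimum is over families of laws $Q_{m,w}$. Thus we count the memory that describes the past. We do not count the last message, which the node must hold anyway, or the registers of an arithmetic coder.

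Let $\mathscr R(S)$ be the infimum of $\limsup_T T^{-1}\sum_{t=1}^TR_t$ over $S$-state coders, and let
$$B(n)=\min\{\log S:\mathscr R(S)\le\varepsilon e^{-n}\}.$$
The target is an excess of $e^{-n}$ per relaxation time $1/\varepsilon$.

### C. Range of the parameters

Fix $U\in(0,1)$ and $\gamma\in(0,1/2)$, and assume
$$\max\{u,d\}\le1-\gamma,\qquad|\lambda|\ge\gamma.\tag{2}$$
Every $\varepsilon\le1/2$ satisfies (2). So does every fixed pair $u,d\in(0,1)$ with $u+d\ne1$, for some $\gamma$. If $u+d=1$, the messages are independent and no memory is needed.

Positive constants $c,C$ depend only on $U$ and $\gamma$ unless indicated. From (2),
$$\bar u,\bar d,|\lambda|\ge e^{-C\varepsilon},\qquad|\lambda|\le e^{-c\varepsilon},\qquad c\min\{1,\varepsilon g\}\le d_g\le\kappa_g\le g\log(1/\bar d).\tag{3}$$
Also $\kappa_g\to a$ uniformly as $\varepsilon g\to\infty$. All transition probabilities over at least $t_0:=\lceil1/\varepsilon\rceil$ steps are at least $c$.

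## III. Memory cost of the overhead messages

### A. The optimal memory

Define $\nu=\log^2n/(\varepsilon n)$ and
$$\Phi(z)=\int_0^\infty\log\Bigl(1+\frac z{e^x-1}\Bigr)dx,\qquad
\Psi(\theta)=\theta n+\frac1\theta\Bigl[\frac{\log^2n}{8a}+\frac{\Phi(n^{-\theta})}d\Bigr].$$
We write $f\sim g$ when $f/g\to1$.

**Theorem 3.1.** *Fix $U$ and $\gamma$. Let $n\to\infty$, with $\varepsilon=\varepsilon(n)$ satisfying (2).*

*(i) If $\nu$ is bounded, then $B(n)\sim\min_{\theta>0}\Psi(\theta)$. In particular, if $\nu\to0$,*
$$B(n)\sim\sqrt{n\Bigl(\frac{\log^2n}{2a}+\frac{2\pi^2}{3d}\Bigr)}.\tag{4}$$

*(ii) If $\nu\to\infty$, then*
$$B(n)\sim\frac{L(n-2L)}{\log n},\qquad L=\min\{\log\nu,\ n/4\}.$$

*The lower bounds remain valid if $W_t$ is any $S$-valued, possibly randomised, function of all past messages.*

Every sequence $\varepsilon(n)$ has a subsequence of type (i) or (ii). By passing to subsequences, we may assume that each case distinction below holds for all $n$. We fix $\eta\in(0,1/4)$ and let $\eta\to0$ at the end.

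In case (i), constants may also depend on the bound for $\nu$. Let $\theta$ minimise $\Psi$, and put $\Lambda=\log^2n+1/\varepsilon$. Then
$$\theta\asymp\sqrt{\Lambda/n},\qquad\Psi(\theta)\asymp\sqrt{n\Lambda},\qquad n^{-\theta}\ge c.\tag{5}$$
Indeed, evaluating $\Psi$ at $\sqrt{\Lambda/n}$ gives $\theta n\le\Psi(\theta)\le C\sqrt{n\Lambda}$. Hence $\theta\log n\le C$. This gives $\Psi(\theta)\ge c\Lambda/\theta$, and (5) follows. If $\nu\to0$, then $n^{-\theta}\to1$ for all $\theta$ of this order. Since $\Phi(1)=\pi^2/6$, minimising yields (4).

### B. What the past reveals about the links

Fix $t$. For $m\ge0$ let
$$T_m=\min\{j\ge1:M_{t-j}\ge m\},\qquad G_m=T_{m+1}-T_m.$$
Link $m+1$ was last seen $T_m$ steps ago. It was then open exactly if the *gap* $G_m$ is zero.

**Lemma 3.2.** *(a) Given $\mathcal F_t$, the variables $Z_t(x)$ are independent, and link $m+1$ is open with probability*
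$$p_{m+1}=\begin{cases}U+D\lambda^{T_m},&G_m=0,\\U-U\lambda^{T_m},&G_m>0.\end{cases}\tag{6}$$

*(b) The gaps are independent, $\mathrm P[G_m=0]=U$, and for $g\ge1$,*
$$c\varepsilon e^{-C\varepsilon g-m\kappa_g}\le\mathrm P[G_m=g]\le\varepsilon(1+m\kappa_g)e^{-m\kappa_g}.\tag{7}$$

*Proof.* (a) Prescribing $M_{t-1},\dots,M_{t-j}$ amounts to prescribing $Z_s(x)$ for $x\le M_s+1$ at these times. This is a product event over the links, so they remain independent. For $j\ge T_m$, the Markov property of link $m+1$ gives (6). Let $j\to\infty$.

(b) Run time backwards. Then $T_m$ is a stopping time for the first $m$ links, and their history up to $T_m$ determines $G_0,\dots,G_{m-1}$. At $T_m$ these links are all open, while link $m+1$ is stationary and independent of them. The strong Markov property gives the independence, and $\mathrm P[G_m=0]=U$.

Count steps from $T_m$. If link $m+1$ is first open at step $g$, and the other $m$ links are open then, we have $G_m=g$. This has probability $D\bar u^{g-1}u\,\bar d_g^{\,m}$, which proves the lower bound.

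Conversely, $G_m=g$ requires all $m+1$ links to be open at step $g$. This proves the upper bound if $\varepsilon>1$. It also requires one of them to be closed at step $g-1$, so
$$\mathrm P[G_m=g]\le u\,\bar d_g^{\,m}+m\,d_{g-1}u\,\bar d_g^{\,m-1}.$$
If $\varepsilon<1$, use $d_{g-1}\le\kappa_g$ and $\bar d_g\ge U$. ∎

### C. Lower bounds

The next lemma turns a large family of distinguishable gap patterns into a bound on every coder.

**Lemma 3.3.** *Let $h\ge1$. Let $E_1,\dots,E_N$ be sets of vectors $(g_1,\dots,g_h)$ of nonnegative integers with sum at most $\tau$. Suppose that:*

- *each set contains $(G_1,\dots,G_h)$ with probability at least $\rho$;*
- *vectors from different sets differ by at least $s$ in some coordinate, where $1\le s\le2/\varepsilon$;*
- *if $\lambda<0$, all coordinates are positive.*

*Then every coder with $S\le N/2$ states satisfies, for all $t$,*
$$R_t\ge\varepsilon\,N\rho\,(\varepsilon s)^2e^{-C(h+\varepsilon\tau)}.$$

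*Proof.* Let $\mathcal E_i$ be the event that $(G_1,\dots,G_h)\in E_i$ and $G_0,G_{h+1}\in[t_0,2t_0]$. These events are disjoint. By Lemma 3.2, each has probability at least $\rho e^{-Ch}$. On each of them $M_{t-1}=0$, $p_x\ge c$ for $x\ge2$, and
$$|\lambda|^{T_m}\ge ce^{-C\varepsilon\tau}\qquad(m\le h+1).$$

Take two pasts from different events, marking the second by primes. We claim that
$$|p_x-p'_x|\ge c\,\varepsilon s\,e^{-C\varepsilon\tau}\quad\text{for some }2\le x\le h+2.\tag{8}$$
Suppose first that exactly one of $G_m,G'_m$ vanishes for some $1\le m\le h$. Then $\lambda>0$, and (6) places $p_{m+1}$ and $p'_{m+1}$ on opposite sides of $U$. This gives (8).

Otherwise both pasts use the same line of (6) for every $m\le h+1$. Some gap differs by at least $s$, so $|T_m-T'_m|\ge s/2$ for some $1\le m\le h+1$. Now (8) follows from $1-|\lambda|^{s/2}\ge c\varepsilon s$.

For a law $Q$, let $Q^+$ be $Q$ conditioned on a nonzero message. Under $P_t^+$, the message is at least $x$ with probability $p_2\cdots p_x$. If the laws $P_t^+$ of our two pasts are at total variation distance $\delta$, it follows that $p_2\cdots p_{x-1}|p_x-p'_x|\le2\delta$. By (8),
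$$\delta\ge\delta_0:=\varepsilon s\,e^{-C(h+\varepsilon\tau)}.$$

Each of the $S$ laws $Q^+_{0,w}$ can therefore be at distance less than $\delta_0/2$ from $P_t^+$ on at most one $\mathcal E_i$. On at least $N/2$ of the events none of them is that close. There the chain rule and Pinsker's inequality give, for every $w$,
$$\mathrm{KL}(P_t\|Q_{0,w})\ge u\,\mathrm{KL}(P_t^+\|Q^+_{0,w})\ge u\delta_0^2/2.$$
Insert this in (1). The update rule of the coder was not used. ∎

*Proof of the lower bound in Theorem 3.1(ii).* Here $\varepsilon\to0$. Put
$$h=\Bigl\lfloor\frac{(1-\eta)(n-2L)}{\log n}\Bigr\rfloor,\qquad N_0=\lfloor e^{(1-\eta)L}\rfloor,\qquad s=\Bigl\lceil\frac1{\varepsilon nN_0}\Bigr\rceil.$$
Confine each $g_m$ to one of the intervals $(2is,(2i+1)s]$, $0\le i<N_0$. This defines $N=N_0^h$ sets. All gaps are at most $\Gamma=2sN_0$, and since $e^L\le\nu$,
$$\varepsilon\Gamma\le\frac2n+2e^{-\eta L}\,\frac{\log^2n}n.$$
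Thus $h^2\varepsilon\Gamma=o(n)$, and $h+\varepsilon\tau=o(n)$ for $\tau=h\Gamma$. By (3) and (7) we may take $\rho=(c\varepsilon s)^he^{-o(n)}$. Since $\varepsilon sN_0\ge1/n$, Lemma 3.3 gives, for $S\le N/2$,
$$\mathscr R(S)\ge\varepsilon\,n^{-h}N_0^{-2}e^{-o(n)}\ge\varepsilon e^{-(1-\eta)n-o(n)}.$$
Hence $B(n)\ge\log(N/2)\sim(1-\eta)^2L(n-2L)/\log n$. ∎

*Proof of the lower bound in Theorem 3.1(i).* Let $\theta$ minimise $\Psi$, and put $z=n^{-\theta}$. The equation $\Psi'(\theta)=0$ reads $n=n_1+n_2$, where
$$n_1=\frac{\log^2n}{8a\theta^2},\qquad n_2=\frac{\Phi(z)+z\Phi'(z)\log(1/z)}{d\theta^2}.$$
Thus $\Psi(\theta)=\Psi_1+\Psi_2$, with $\Psi_1=2\theta n_1$ and $\Psi_2=\theta n_2+\Phi(z)/(\theta d)$. We obtain the two terms from two kinds of gaps.

*Long gaps.* Put
$$k=\Bigl\lfloor\frac{(1-\eta)\log n}{2a\theta}\Bigr\rfloor,\qquad\Gamma=\Bigl\lceil\frac{\sqrt n}{\varepsilon\log n}\Bigr\rceil.$$
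Then $k\to\infty$ and $ak^2/2\le(1-\eta)n_1$. Let $g_1,\dots,g_k$ range over $(\Gamma,2\Gamma]$. This gives $\Gamma^k\ge e^{(1-\eta-o(1))\Psi_1}$ vectors.

For these vectors $\varepsilon\sum g_m=o(n)$ and $\kappa_{g_m}\to a$. Moreover $k\log(C/\varepsilon)=o(n)$. By (7), each has probability at least $e^{-(1-\eta)n_1-o(n)}$.

If $\varepsilon\ge\log^{-3/2}n$, then $\Psi_2=o(\Psi_1)$. In that case we use these vectors alone, with $h=k$. This covers $\lambda<0$.

*Short gaps.* Suppose $\varepsilon<\log^{-3/2}n$. For a small fixed $\xi>0$, consider the indices $m$ with $x:=\theta dm\in[\xi,1/\xi]$. They exceed $k$ because $d\log n\to0$. The largest of them, $h$, is $o(n)$ by (5).

To count patterns, draw the $g_m\ge0$ independently with auxiliary probabilities $e^{-V_m}/\zeta(x,z)$, where
$$V_m=xg_m+\log(1/z)\mathbf 1_{g_m>0},\qquad\zeta(x,z)=1+\frac z{e^x-1}.$$
The variance of $V_m$ is bounded for fixed $\xi$. Its mean is the positive function
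$$-x\,\partial_x\log\zeta+z\log(1/z)\,\partial_z\log\zeta.$$
Integration by parts shows that this function has integral $d\theta^2n_2$ over $x>0$.

Sums over $m$ are Riemann sums of mesh $\theta d\to0$, and $z$ stays in a compact subset of $(0,1]$. Hence we can fix $\xi$ and then $\eta'\in(0,\eta)$ so that, for large $n$,
$$\sum_m\log\zeta\ge(1-2\eta)\frac{\Phi(z)}{\theta d},$$
and so that, by Chebyshev's inequality,
$$(1-2\eta)\theta n_2\le\sum_mV_m\le(1-\eta')\theta n_2\tag{9}$$
has auxiliary probability at least $1/2$. Each vector satisfying (9) has auxiliary probability at most $e^{-(1-2\eta)\Psi_2}$. There are therefore at least $\frac12e^{(1-2\eta)\Psi_2}$ such vectors.

Now return to the true probabilities. We have $V_m/\theta=dmg_m+(\log n)\mathbf 1_{g_m>0}$. Since $m>k\to\infty$, (9) implies $\varepsilon\sum g_m=o(n)$. Also $\kappa_g\le(1+o(1))dg$, and $c\varepsilon\ge1/n$ for large $n$. Put zeros at the unused indices between $k$ and $h$. By (7), each resulting vector $(g_{k+1},\dots,g_h)$ has probability at least $U^he^{-(1-\eta')n_2-o(n)}$. We combine these with the long-gap vectors in all possible ways.

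*Conclusion.* In both cases apply Lemma 3.3 to singletons, with $s=1$. We have $h+\varepsilon\tau=o(n)$ and $\varepsilon^2=e^{-o(n)}$. Also $\rho\ge e^{-(1-\eta')n-o(n)}$ for some $\eta'>0$. Thus $\mathscr R(S)>\varepsilon e^{-n}$ for $S\le N/2$, while $\log N\ge(1-2\eta-o(1))\Psi(\theta)$. ∎

### D. Recursive coders that attain the bounds

Set
$$n'=\frac n{1-2\eta},\qquad m_*=\lceil3n/a\rceil,\qquad J=\lceil C_0n/\varepsilon\rceil,$$
where $C_0\ge1$ is chosen so that $|\lambda|^J\le e^{-n}$. Note that $(1-\eta)n'\ge(1+\eta)n$. Write $\mathrm{kl}$ for the binary divergence, and recall that $\mathrm{kl}(p\|q)\le(p-q)^2/(q\bar q)$.

**Lemma 3.4.** *If $q_1,\dots,q_{m_*}\in(0,1)$ are functions of $t$ and $W_t$, then*
$$R_t\le\varepsilon\,m_*\,\mathrm E\max_{x\le m_*}\mathrm{kl}(p_x\|q_x)+C\varepsilon e^{-2n}.$$

*Proof.* Put $q_x=U$ for $x>m_*$. For $x\le M_{t-1}+1$, replace $q_x$ by $p_x$, which is determined by $M_{t-1}$. Let $Q$ be the law of the message when the links are independently open with these probabilities. By the chain rule,
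$$\mathrm{KL}(P_t\|Q)=\sum_{x>M_{t-1}+1}\mathrm P[M_t\ge x-1\mid\mathcal F_t]\,\mathrm{kl}(p_x\|q_x).$$
Each probability here is at most $u$, since link $M_{t-1}+1$ must open. This handles $x\le m_*$. For larger $x$, use $\mathrm{kl}(p_x\|U)\le C$ and, by reversibility, $\mathrm P[M_{t-1}<x-1\le M_t]\le xd\,U^{x-1}$. ∎

Cap all messages at $m_*$. A past message is a *record* at time $t$ if its capped value exceeds those of all later messages before $t$. List the records from youngest to oldest. They have levels $m_1<m_2<\cdots$ and ages $1=A_1<A_2<\cdots$, and $A_{i+1}-A_i=G_{m_i}$.

The first $k$ records determine $p_x$ for $x\le\min\{m_k+1,m_*\}$. We say that they *cover* these links. Their *weight* is
$$\sum_{i<k}\bigl(m_i\,\kappa_{A_{i+1}-A_i}+\log n\bigr).$$
Both coders below store an initial segment of the record list. When a message arrives, they delete the entries whose level does not exceed its capped value, and insert it at the front. They use $q_x=U$ for uncovered links.

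Let $w_t$ be the weight of the records of age at most $4J$ at time $t$. Let $K_t$ be the largest number of records of age at most $3J$ at any time in $[t-3J,t]$. The next two lemmas are proved in the appendices.

**Lemma 3.5.** *Let $\ell=\log(6/\varepsilon)$. For large $n$ and all $\theta>0$, the number of lists with ages at most $J$ and weight at most $n'$ has logarithm at most*
$$\frac{\Psi(\theta)}{1-2\eta}+C_\eta\Bigl[\sqrt n+\ell+\frac{\ell(\ell+\log n)}\theta\Bigr].$$

**Lemma 3.6.** *Uniformly in $\varepsilon$ satisfying (2), $\mathrm E\,e^{(1-\eta)w_t}\le e^{o(n)}$ and $\mathrm E\,n^{(1-\eta)K_t}\le e^{o(n)}$.*

*Proof of the upper bounds when $\log\nu\le\sqrt n$.* The coder stores levels and exact ages. After each insertion it deletes the entries older than $J$. It then deletes oldest entries until the weight is at most $n'$.

Let $t>J$. If $w_s\le n'$ for all $s\in(t-J,t]$, then every record of age at most $J$ is stored. Covered links have $q_x=p_x$, and the others have $|p_x-U|\le e^{-n}$. By Lemma 3.6, the complementary event has probability at most
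$$Je^{-(1-\eta)n'+o(n)}\le e^{-(1+\eta)n+o(n)},$$
since $\log J=o(n)$. On that event the divergences are still at most $C$. Lemma 3.4 gives $R_t\le\varepsilon e^{-n}$ for large $n$.

It remains to evaluate Lemma 3.5. In case (i), take the minimising $\theta$. We have $\ell(\ell+\log n)=o(\Lambda)$, so the error term is $o(\Psi(\theta))$ by (5).

In case (ii), take $\theta=L/\log n$, so that $n^{-\theta}=1/\nu$. Splitting the integral at $x=z$ shows that $\Phi(z)\le Cz\log(e/z)$ for $z\le1$. Hence
$$\Psi(\theta)=\frac{Ln}{\log n}+O\Bigl(\frac n{\log n}\Bigr).$$
Since $\ell=O(L+\log n)$, the error term is $O(\sqrt n\log n)$. Finally $L\to\infty$ and $n-2L\sim n$. ∎

*Proof of the upper bound when $\log\nu>\sqrt n$.* Now $\lambda>0$. We round the ages, more coarsely when the list is long. Put
$$A_0=e^{-2n}/\varepsilon,\qquad k_0=\lfloor n'/\log n\rfloor,\qquad\delta_k=(n^ke^{-n'})^{1/2}\le1\quad(k\le k_0).$$
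Each entry holds a level and a dyadic interval $\Delta$ of integers containing the time of the record. A new entry gets a singleton. After the insertion, the coder forms $W_t$ in three steps.

1. Delete the first entry with $\max\Delta<t-J$, if there is one, and all older entries.
2. Keep at most the $k_0$ youngest entries. Let $k$ be the number that remain.
3. Replace each interval by its dyadic parent $\Delta'$ for as long as $|\Delta'|\le\delta_k(t+A_0-\max\Delta')$.

Stored intervals have length at most $J+A_0\le2J$. Stored records therefore have age at most $3J$.

*Number of states.* Consider an entry of true age $A$ in a list of length $k$. Its parent fails the test in step 3, so $|\Delta'|>\delta_k(A+A_0-|\Delta'|)$. Hence $A+A_0<4|\Delta|/\delta_k$.

For given $t$, this leaves $O(1/\delta_k)$ positions for each length of interval. The length is a power of two between $\delta_kA_0/4$ and $2J$, so it takes $O(n)$ values. There are also only $O(J)$ possible intervals altogether, and $\log J=\log\nu+O(\log n)$. Including the levels, we get
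$$\log S\le\max_{k\le k_0}k\min\Bigl\{\frac{n'-k\log n}2,\ \log\nu\Bigr\}+O(n).$$
If $y$ denotes the minimum, then $0\le y\le\log\nu$ and $k\le(n'-2y)/\log n$. Therefore
$$\log S\le\frac{L(n-2L)}{(1-2\eta)^2\log n}+O(n).$$
The last term is negligible because $L\ge\sqrt n$.

*Excess.* Let $t>3J$. For covered links, define $q_x$ by (6), replacing the true age $A$ by $\hat A=t+A_0-\min\Delta$. Put $\delta=\delta_{\min\{K_t,k_0\}}$. The test at the last enlargement of $\Delta$ gives $|\Delta|-1\le\delta(A+A_0)$, and this is trivial for a singleton. Hence
$$A_0\le\hat A-A\le A_0+\delta\hat A.$$

Let $f(A)=1-\lambda^A$. By concavity,
$$|p_x-q_x|\le f(\hat A)-f(A)\le f(\hat A)\,(\delta+A_0/\hat A).$$
Also $q_x\bar q_x\ge UDf(\hat A)$ and $f(\hat A)\le\min\{1,\varepsilon\hat A\}$. Thus
$$\mathrm{kl}(p_x\|q_x)\le C(\delta^2+\varepsilon A_0)=C(\delta^2+e^{-2n}).$$

If $K_t\le k_0$, step 2 has deleted nothing during $[t-3J,t]$. Then all records of age at most $J$ are present, and uncovered links have divergence at most $Ce^{-2n}$. If $K_t>k_0$, their divergence is at most $C$. In either case,
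$$\max_{x\le m_*}\mathrm{kl}(p_x\|q_x)\le Ce^{-2n}+C\min\{1,n^{K_t}e^{-n'}\}.$$
Use $\min\{1,y\}\le y^{1-\eta}$ and Lemma 3.6. The expectation is at most $e^{-(1+\eta)n+o(n)}$, so Lemma 3.4 gives $R_t\le\varepsilon e^{-n}$ for large $n$. This completes the proof of Theorem 3.1. ∎

### E. Convergence to the entropy rate

**Corollary 3.7.** *Let $b=\log S\to\infty$.*

*(a) For fixed $u,d\in(0,1)$ with $u+d\ne1$,*
$$\mathscr R(S)=U^{(1/2+o(1))\,b^2/\log^2b}.$$

*(b) For fixed $U\in(0,1)$,*
$$\sup_{0<\varepsilon\le1/2}\frac{\mathscr R(S)}\varepsilon=\exp\bigl(-(2+o(1))\sqrt{b\log b}\,\bigr).$$

*Proof.* In (a), formula (4) gives $B(n)\sim\sqrt{n/(2a)}\log n$. In (b), Theorem 3.1 and (5) give $\sup_\varepsilon B(n)\sim n^2/(8\log n)$, because $L(n-2L)$ is largest at $L=n/4$. Invert both relations, using that $\mathscr R$ is nonincreasing. ∎

The leading exponent in (a) does not involve $1-u-d$, which controls the bound in [1]. The leading exponent in (b) involves no parameter of the links.

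For comparison, let $\mathscr U_j$ be the cost of conditioning on the last $j-1$ messages. Theorem 3.3 of [1] gives
$$\mathscr U_j-\mathscr H(M)=D^{-1}\sum_{i\ge j}r_i\,\mathrm I\bigl(Z_0(1);Z_i(1)\bigr),$$
and its first appendix gives $r_j\ge DUd\,\bar u^{j-2}u$ for $j\ge2$. By Pinsker's inequality, the mutual information at lag $j$ is at least $2UD\lambda^{2j}$. For fixed links as in (a), a window must therefore hold at least $cn$ messages to reach an excess of $\varepsilon e^{-n}$. The record list needs only $O(\sqrt n\log n)$ bits.

## IV. Conclusion

We have found the asymptotically least memory with which a node of the linear network can approach the optimal overhead, for fixed $U$ and all link speeds satisfying (2). It suffices to store the records of the message sequence, rounding their ages when the links are very slow. To leading order, such a recursive coder needs no more memory than an arbitrary summary of the entire past.

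The proof relies on the fact that the messages reveal nested sets of links, so that the useful past is a single list with independent gaps. We have not treated the limit $U\to1$, links with more states, or other topologies.

## Appendix A. Counting the lists

*Proof of Lemma 3.5.* A nonempty list is determined by its top level and its gaps $(g_m)_{0\le m<m_*}$. Here $g_{m_i}=A_{i+1}-A_i$ for $i<k$, and the other gaps are zero. Put $z=n^{-\theta}$ and $\phi=\varepsilon/\sqrt n$. The weight is at most $n'$ and $\sum g_m\le J$. So the number of lists, including the empty one, is at most
$$(m_*+2)\,e^{\theta n'+\phi J}\prod_{m\ge0}\Bigl(1+z\sum_{g\ge1}e^{-\theta m\kappa_g-\phi g}\Bigr).\tag{10}$$
We have $\phi J=O(\sqrt n)$, and the factor $m=0$ has logarithm $O(\ell+\log n)$.

For $m\ge1$, split the sum over $g$ into three ranges and use the subadditivity of $y\mapsto\log(1+y)$. We will also use, for $N\ge1$ and $\beta>0$,
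$$\sum_{m\ge1}\log(1+Ne^{-\beta m})\le\frac1\beta\int_0^\infty\log(1+Ne^{-x})\,dx\le\frac{\frac12\log^2N+2}\beta.\tag{11}$$
Choose $C_\eta\ge2$ so that $\kappa_g\ge(1-\eta)a$ whenever $g>C_\eta/\varepsilon$.

For $g\le\eta/\varepsilon$, we have $\kappa_g\ge D(1-e^{-\varepsilon g})\ge(1-\eta)dg$. This range contributes at most
$$\sum_{m\ge1}\log\Bigl(1+\frac z{e^{(1-\eta)\theta dm}-1}\Bigr)\le\frac{\Phi(z)}{(1-\eta)\theta d}$$
to the logarithm of (10).

For $\eta/\varepsilon<g\le C_\eta/\varepsilon$, we have $\kappa_g\ge c\eta$. By (11) with $N=C_\eta/\varepsilon$, this range contributes $O_\eta(\ell^2/\theta)$.

For the remaining $g$, use $\sum_ge^{-\phi g}\le\sqrt n/\varepsilon$. By (11), they contribute at most
$$\frac{\frac12\log^2(\sqrt n/\varepsilon)+2}{(1-\eta)a\theta}\le\frac{\log^2n}{8(1-\eta)a\theta}+\frac{C\ell(\ell+\log n)}\theta.$$
Adding these bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 3.6

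We have
$$w_t\le\sum_{m<m_*}(m\kappa_{G_m}+\log n)\,\mathbf 1_{0<G_m\le4J}.$$
Independence of the gaps and the upper bound in (7) give
$$\mathrm E\,e^{(1-\eta)w_t}\le\prod_{m<m_*}\Bigl(1+C_\eta n^{1-\eta}\,\varepsilon\sum_{g=1}^{4J}e^{-\eta m\kappa_g/2}\Bigr).$$
Every factor is at most $C_\eta n^2$. So the indices $m\le\sqrt n$ contribute $O(\sqrt n\log n)$ to the logarithm. For $\sqrt n<m<m_*$, (3) yields
$$\varepsilon\sum_{g=1}^{4J}e^{-\eta m\kappa_g/2}\le\frac C{\eta m}+Cne^{-c\eta m}\le\frac{C_\eta}m.$$
These indices contribute $O(n^{1-\eta}\log n)$. This proves the first claim.

For the second, fix $k\ge1$. On the event $K_t\ge k$, let $\sigma$ be the first time in $[t-3J,t]$ with at least $k$ records of age at most $3J$. Then $\sigma-1$ is a stopping time for the links, and link $M_{\sigma-1}+1$ is closed at that time. With conditional probability $\bar u^{t_0}\ge c$, it stays closed for $t_0$ more steps.

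While it is closed, no message exceeds $M_{\sigma-1}$, so every record level remains a record level. Since $t_0\le J$, we then have $w_s\ge(k-1)\log n$ for all $\sigma\le s\le\sigma+t_0$. Counting such times and using stationarity,
$$c\,t_0\,\mathrm P[K_t\ge k]\le(3J+t_0+1)\,\mathrm P[w_t\ge(k-1)\log n].$$
As $J/t_0=O(n)$, the first claim gives $\mathrm P[K_t\ge k]\le n^{-(1-\eta)k}e^{o(n)}$, uniformly in $k$. Multiply by $n^{(1-\eta)k}$ and sum over $k\le m_*+1$. ∎
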